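# スタック一様言語に対する teachability の限界

Claude

*Autonomous unpublished manuscript*

スタック一様な単純決定性文法に対する但馬の教示可能性の定理は，2 状態のスタック一様決定性プッシュダウンオートマトンには拡張できないことを示す．さらに，アルファベットとパラメータベクトルを固定し，教師の計算時間を制限しない場合について，教示可能性を回復するために厚さ (thickness) をどこまで強めればよいかを調べ，ほぼ一致する上界と下界を与える．

# Limits of teachability on stack uniform languages

Tajima's theorem states that stack uniform deterministic pushdown automata with one state can be taught by examples polynomial in size and thickness. We show that this fails for two states: automata of size $O(h)$ and thickness at most 5 need an example of length $2^{h+1}-1$, whatever the learner.

We then strengthen thickness. A *witness set of order $r$* contains a common word of any $r$ nonterminals which have one. Fix the alphabet and the parameter vector, and leave the teacher's time unrestricted. For stack uniform deterministic automata, short witnesses of order 2 restore teachability. For unambiguous stack uniform grammars, no constant order does. There, an order-$r$ witness set of at most $2^{r-1}$ short words is enough, while for every $r$ one of $O(r^22^r)$ short words is not.

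## 1. Introduction

In the teaching model of Goldman and Mathias [1], a teacher selects examples, an adversary adds further correct ones, and a learner must identify the target. A deterministic learner with example based queries yields such a teacher, who presents the answers to the queries.

For grammars, those answers can be very long. De la Higuera [2] showed that simple deterministic grammars have no teaching sets of polynomial size, since their shortest words can be exponentially long. The usual remedy is to let the polynomial depend on the *thickness* [3], which measures the shortest words of the nonterminals; see [4, 5]. Tajima [6, 7] proposed thickness as the counterpart in teaching of counterexample length in query learning. His main theorem is that stack uniform simple deterministic grammars are teachable in this sense. They are the one-state case of Linna's stack uniform deterministic pushdown automata [8].

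It is natural to ask how much of Linna's class the theorem can cover. De la Higuera's negative result for linear grammars survives the addition of thickness, but it rests on undecidability of equivalence. For unambiguous stack uniform grammars with a fixed parameter vector, equivalence is decidable in polynomial time [9]. They can also be learned, as multiplicity tree automata, with a number of queries polynomial in size and counterexample length [10]. Exponential counterexamples are known for such automata [11], but in that example the thickness is exponential too. We know of no earlier superpolynomial lower bound in size and thickness for deterministic or unambiguous grammars.

We prove the following.

1. Tajima's theorem fails for two states. Replacing thickness by the length of shortest common words of *pairs* of nonterminals repairs it for all stack uniform deterministic automata.
2. For unambiguous stack uniform grammars, suppose that $m$ short words supply a common word for any $r$ nonterminals which have one. Teachability follows if $r\ge\log m+1$. For arbitrarily large $m$, it fails with $r\ge\log m-2\log\log m-5$.

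The negative results are unconditional. They use four letters and hold for learners with unlimited time which know the parameter vector. The positive results assume a fixed alphabet and parameter vector. They give a polynomial time learner and do not bound the teacher's time.

## 2. Preliminaries

Logarithms are to base 2, and $[P]$ is 1 if $P$ holds and 0 otherwise. We fix an alphabet $\Sigma$ with $|\Sigma|\ge2$ and a *parameter vector* $(n_a)_{a\in\Sigma}$ of nonnegative integers. Grammars which are compared always share both. Let $d=\max(1,\max_a n_a)$.

A *tree* is a word $at_1\cdots t_{n_a}$ in which $t_1,\dots,t_{n_a}$ are trees. No tree is a proper prefix of another, so every factor of a tree which is itself a tree is a subtree. A *context* $C$ is a tree with some disjoint subtrees replaced by holes $\Box$. Filling the holes gives $C[t_1,\dots,t_\kappa]$.

A context-free grammar $G=(N,\Sigma,P,S)$ is *stack uniform* (uniCFG for short) if every rule has the form $A\to aB_1\cdots B_{n_a}$. It is a *uniSDG* if it has at most one rule for each pair $(A,a)$. Every nonterminal is assumed reachable and live. The language $L(A)$ generated by $A$ consists of trees, and a derivation assigns a nonterminal to each subtree. The size $|G|$ is the total length of the rules.

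A *uniDPDA* $M$ is a deterministic pushdown automaton without $\varepsilon$-moves which, on reading $a$, replaces its top stack symbol by exactly $n_a$ symbols. It starts with one stack symbol and accepts by emptying the stack in a designated final state. We consider only nonempty languages.

The usual triple construction, with useless nonterminals removed, gives an unambiguous uniCFG $G_M$ of polynomial size. Its nonterminal $[p,Z,q]$ generates the words which lead from state $p$ with stack $Z$ to state $q$ with empty stack. One-state uniDPDAs correspond to uniSDGs. All thickness parameters of $M$ are those of $G_M$.

**Definition 1** A finite set $W$ of trees is a *witness set of order $r$* for $G$ if any $r$ nonterminals, not necessarily distinct, which generate a common word also generate a common word in $W$.

- $tck_r(G)$ is the least $\tau$ such that some witness set of order $r$ consists of words of length at most $\tau$.
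- $tck_{r,m}(G)$ is defined in the same way with the requirement $|W|\le m$. It is $\infty$ if there is no such set.
- $tck_*(G)=\min_{r\ge1}tck_{r,2^{r-1}}(G)$.

The thickness $tck(G)$ of [6] is the maximum, over all nonterminals and right-hand sides, of the length of the shortest generated word. Thus $tck_1(G)\le tck(G)\le 1+d\cdot tck_1(G)$.

One shortest common word for each set of nonterminals which has one gives a witness set of order $|N|+1$ with at most $2^{|N|}$ words. Thus $tck_*(G)\le tck_{|N|}(G)<\infty$.

An *example* of $L$ is a word together with its membership in $L$. The size of a set of examples is its total length. A *counterexample* for two languages is a word in exactly one of them.

## 3. Stack uniform languages which differ in one word

In this section the alphabet is $\Sigma_0=\{a,0,1,e\}$ and the parameter vector is $(2,1,1,0)$. Put
$$w_0=e,\qquad w_i=aw_{i-1}w_{i-1}.$$
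Then $|w_h|=2^{h+1}-1$. For a given $k\ge1$, let $K=\{0,1\}^k$ and
$$F_0=Ke\cup\{e\},\qquad F_i=Ke\cup aF_{i-1}F_{i-1}.$$
The only word of $F_i$ without a digit is $w_i$.

**Theorem 2** For every $h\ge1$ there are two-state uniDPDAs $M^0,M^1$ of size $O(h)$ and thickness at most 5 whose only counterexample is $w_h$.

**Proof:** Let $k=1$. The states are 0 and 1, and the stack symbols are $Z_0,\dots,Z_h,E$. For $p,b\in\{0,1\}$ the moves are
$$
\begin{aligned}
\delta(p,Z_i,a)&=(p,Z_{i-1}Z_{i-1}) &&(1\le i\le h),\\
\delta(p,Z_i,b)&=(b,E) &&(0\le i\le h),\\
\delta(p,Z_0,e)=\delta(p,E,e)&=(p,\varepsilon).
\end{aligned}
$$
The automaton $M^\sigma$ starts in state $\sigma$ with stack $Z_h$, and its final state is 1.

The stack is emptied exactly on the words of $F_h$. The state at the end is the last digit read, or $\sigma$ if there was none. Hence $L(M^0)$ consists of the words of $F_h$ whose last digit is 1, and $L(M^1)=L(M^0)\cup\{w_h\}$.

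Every nonterminal $[p,Z_i,q]$ generates $qe$, and $[p,E,p]$ generates $e$. So $tck_1\le2$ and $tck\le5$. ∎

In this construction, $[0,Z_i,0]$ and $[1,Z_i,1]$ have only the long word $w_i$ in common. The next construction gives short common words to any $r$ nonterminals which share a word. It needs tournaments with Schütte's property.

**Lemma 3 (Erdős [12])** Let $r\ge1$ and $k=r+2\lceil\log r\rceil+2$. There is a tournament on $K$ in which any $r$ vertices all beat some vertex.

**Proof:** We have $k\le3r$ and $4r^22^r\le|K|<16r^22^r$. A random tournament fails with probability at most
$$|K|^r(1-2^{-r})^{|K|-r}\le\exp(3r^2-4r^2+1/2)<1.\qquad∎$$

**Theorem 4** For all $r,h\ge1$ there are an unambiguous uniCFG $G^0$ and a uniSDG $G^1$ with the following properties.

- Their only counterexample is $w_h$.
- Each has $O(r^22^rh)$ nonterminals and size $2^{O(r)}h$.
- Each has a witness set of order $r$ with fewer than $32r^22^r$ words, all of length at most $3r+1$.

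**Proof:** Take $k$ and the tournament from Lemma 3. Write $c\succ c'$ when $c$ beats $c'$.

We give a *colour* $\chi(t)\in K$ to each $t\in\bigcup_iF_i$ which contains a digit, by playing a knockout competition on the tree. Put $\chi(ce)=c$. If only one of $t,t'$ is coloured, or both have the same colour, then $att'$ receives that colour. Otherwise it receives the winner of $\chi(t)$ and $\chi(t')$.

For each binary word $u$ shorter than $k$, the grammar $G^0$ has a nonterminal $E_u$ which generates only $ue$. The rules are $E_\varepsilon\to e$ and $E_{bu}\to bE_u$. For $c=bu\in K$ with $b$ a digit, let $\langle c\rangle$ stand for $bE_u$.

For $0\le i\le h$ and $c\in K$ there are nonterminals $V_{i,c}$ and $U_{i,c}$, with rules
$$V_{i,c}\to\langle c\rangle,\qquad U_{i,c}\to\langle c'\rangle\ \ (c\succ c'),\qquad U_{0,c}\to e.$$
For $i\ge1$ and $j=i-1$ there are also the rules
$$
\begin{aligned}
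V_{i,c}&\to aV_{j,c}V_{j,c}\mid aV_{j,c}U_{j,c}\mid aU_{j,c}V_{j,c},\\
U_{i,c}&\to aU_{j,c}U_{j,c}\mid aV_{j,c'}V_{j,c''}\mid aV_{j,c''}V_{j,c'},
\end{aligned}
$$
where $c',c''$ range over the colours with $c\succ c'\succ c''$ and $c\not\succ c''$. The start symbol has the right-hand sides of all $V_{h,c}$. Unreachable nonterminals are removed at the end.

We claim that
$$
\begin{aligned}
L(V_{i,c})&=\{t\in F_i\mid\chi(t)=c\},\\
L(U_{i,c})&=\{w_i\}\cup\{t\in F_i\mid c\succ\chi(t)\},
\end{aligned}
$$
and that each of these words has one derivation. This is clear for $i=0$ and for words of $Ke$. Consider $att'\in F_i$, and assume the claim for $j=i-1$.

The word has colour $c$ exactly when both halves have colour $c$, or one has colour $c$ and the other lies in $L(U_{j,c})$. These are the three disjoint cases in the rules of $V_{i,c}$.

The word lies in the second set in exactly two situations. In the first, both halves lie in $L(U_{j,c})$. In the second, the winning half has a colour $c'$ beaten by $c$, and the losing half has a colour $c''$ not beaten by $c$. These are the cases in the rules of $U_{i,c}$, and the two halves determine the rule. The claim follows.

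Hence $G^0$ is unambiguous and $L(G^0)=F_h\setminus\{w_h\}$. The uniSDG $G^1$ generates $F_h$ from $Z_h$ by the rules
$$Z_i\to aZ_{i-1}Z_{i-1}\ (i\ge1),\qquad Z_i\to0D_{k-1}\mid1D_{k-1}\ (i\ge0),\qquad Z_0\to e,$$
$$D_j\to0D_{j-1}\mid1D_{j-1}\ (1\le j<k),\qquad D_0\to e.$$
Both grammars have $O(|K|h)$ nonterminals and size $O(|K|^3h)$.

Let $W=\{ue\mid u\in\{0,1\}^*,\ |u|\le k\}$. It has $2|K|-1$ words, of length at most $k+1\le3r+1$. It is a witness set of every order for $G^1$, because all $Z_i$ generate $0^ke$ and $L(D_j)\subseteq W$.

Finally, let $r$ nonterminals of $G^0$ generate a word $t$. If one of them is an $E_u$, then $t\in W$. Otherwise, if $t$ has a colour $c$, all of them generate $ce$. In the remaining case $t=w_i$ for some $i$, and they are $U_{i,c_1},\dots,U_{i,c_r}$. Some colour $c$ is beaten by all of $c_1,\dots,c_r$, so all of them generate $ce$. ∎

**Example 5** With ambiguity, even a single witness for all orders is of no help. Add a letter $g$ with $n_g=0$, and add $A\to g$ for every nonterminal $A$ of $G_{M^0}$ and $G_{M^1}$. Add two nonterminals which generate all trees and all trees containing $g$, respectively. Give a new start symbol the right-hand sides of the latter and of the old start symbol. The only counterexample is still $w_h$, and $\{g\}$ is a witness set of every order.

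## 4. Length of counterexamples

We now show that the constructions of Section 3 are close to the best possible.

For an unambiguous uniCFG $G$ and a tree $t$, let $v_G(t)=([t\in L(A)])_{A\in N}\in\mathbb Q^N$. Since all nonterminals are reachable and live, each of them is unambiguous. Hence
$$[C[t_1,\dots,t_\kappa]\in L(A)]=\sum_{A\overset*\Rightarrow C[B_1,\dots,B_\kappa]}\ \prod_{j=1}^\kappa[t_j\in L(B_j)],\tag{1}$$
where the sum is over tuples $(B_1,\dots,B_\kappa)$. In particular, $v_G(C[t_1,\dots,t_\kappa])$ is multilinear in the vectors $v_G(t_j)$.

Suppose that every downward path in a tree $w$ has at most $n$ nodes, and that $w$ has at most $\kappa\ge1$ pairwise disjoint subtrees longer than $\tau$. Then the roots of all subtrees longer than $\tau$ lie on at most $\kappa$ paths, so
$$|w|\le\kappa n(1+d\tau).\tag{2}$$

The path bound in the next lemma is Seidl's argument [9].

**Lemma 6** Let $w$ be a shortest counterexample for unambiguous uniCFGs $G_1,G_2$ with $n$ nonterminals in total. If $w$ has no three disjoint subtrees longer than $\tau$, then $|w|\le2n(1+d\tau)$.

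**Proof:** Put $v=(v_{G_1},v_{G_2})$. On a path with $n+1$ nodes, some subtree $t$ has $v(t)$ in the span of the vectors of its proper subtrees. Write $w=C[t]$. By (1), the difference $[C[x]\in L(G_1)]-[C[x]\in L(G_2)]$ is linear in $v(x)$. It is nonzero for $x=t$, hence for some proper subtree of $t$. This contradicts the minimality of $w$. So paths have at most $n$ nodes, and (2) applies. ∎

Below, $L_1$ and $L_2$ denote the two languages being compared.

**Theorem 7** Let $M_1,M_2$ be inequivalent uniDPDAs with $tck_2\le\tau$, whose grammars have $n$ nonterminals in total. They have a counterexample of length at most $2n(1+d\tau)$.

**Proof:** Let $w$ be a shortest counterexample, say $w\in L_1\setminus L_2$. Suppose that it has three disjoint subtrees longer than $\tau$. Write $w=usv$, where $s$ is the leftmost of them.

Choose $x$ with $|x|\le\tau$ from the nonterminal of $G_{M_1}$ at $s$. Then $M_1$ has the same configuration after $ux$ and after $us$. So $uxv\in L_1$, and by minimality $uxv\in L_2$.

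Call $v'$ *separating* if $uxv'\in L_2$ and $usv'\notin L_2$. Since $M_1$ treats these two words alike, one of them is then a counterexample. Therefore no separating word is shorter than $v$.

Let $z$ be the longest prefix of $w$ which is a prefix of some $w'\in L_2$. We have $z\ne w$, because no tree is a proper prefix of another. At least one of the two remaining long subtrees avoids position $|z|+1$ of $w$. Call it $t$; it is a factor of $v$.

- Suppose that $t$ is to the right of this position. Replace it by a word of length at most $\tau$ from its nonterminal in the $G_{M_2}$-derivation of $uxv$. The resulting $v'$ has $uxv'\in L_2$. Also $usv'\notin L_2$, since it begins with the first $|z|+1$ letters of $w$.
- Suppose that $t$ is to the left. Then it is also a subtree of $w'$. Replace it by a word of length at most $\tau$ common to its nonterminals in the $G_{M_2}$-derivations of $uxv$ and $w'$. The computations of $M_2$ on $uxv$ and $usv$ are unchanged outside this factor.

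Either way we obtain a separating word shorter than $v$, a contradiction. Lemma 6 completes the proof. ∎

Theorem 4 excludes such a bound for unambiguous grammars at any constant order. Things change when the witness set is slightly smaller than the one used there.

**Definition 8** $\lambda(G)$ is the least $\ell$ such that the vectors $v_G(t)$ with $|t|\le\ell$ span the vectors of all trees.

**Theorem 9** An unambiguous uniCFG $G$ with $n$ nonterminals satisfies
$$\lambda(G)\le n^4\,(1+d\cdot tck_*(G)).$$

**Proof:** Let $\tau=tck_*(G)$, attained by a witness set $W$ of order $r$ with $|W|\le2^{r-1}$. We may assume $r\le n+1$, since otherwise we can keep one witness per set of nonterminals and take $r=n+1$. Put $p=2^{-1+1/r}$, which is slightly larger than $1/2$.

*Step 1.* We show that for every tree $s$ there is a probability distribution $\mu_s$ on $W$ such that
$$\mu_s(L(B))\ge p\quad\text{whenever }s\in L(B).\tag{3}$$
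Suppose not. By the minimax theorem, there is a distribution on the nonterminals $B$ generating $s$ under which every $x\in W$ lies in $L(B)$ with probability less than $p$. Draw $r$ such nonterminals independently. The expected number of their common words in $W$ is less than $|W|p^r\le1$. So some draw has no common word in $W$, although all its members generate $s$. This contradicts the choice of $W$.

*Step 2.* Let $w$ be a tree whose vector is outside the span of the vectors of all shorter trees. It suffices to bound $|w|$.

Choose shorter trees whose vectors form a basis of that span, and append the row $v_G(w)$. This 0/1 matrix has a nonsingular square submatrix which uses all rows. The cofactors of its last row give integers $c_A$ with $\sum_A|c_A|\le n!$ such that
$$f(t)=\sum_Ac_A\,[t\in L(A)]$$
vanishes on all trees shorter than $w$, while $|f(w)|\ge1$.

*Step 3.* Suppose $w=C[s_1,\dots,s_\kappa]$ with every $|s_j|>\tau$. Write $\mu_j=\mu_{s_j}$, and consider the formal linear combinations of trees
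$$\nu_j=2p\cdot s_j-\sum_{x\in W}\mu_j(x)\cdot x.$$
Expand $\Phi=C[\nu_1,\dots,\nu_\kappa]$ multilinearly, and extend functions on trees linearly to such combinations. Every tree in $\Phi$ other than $w$ is shorter than $w$. Hence
$$|f(\Phi)|=(2p)^\kappa|f(w)|\ge2^{\kappa/r}.$$

By (1), the characteristic function of $L(A)$ takes on $\Phi$ the value
$$\sum_{A\overset*\Rightarrow C[B_1,\dots,B_\kappa]}\ \prod_j\bigl(2p\,[s_j\in L(B_j)]-\mu_j(L(B_j))\bigr).$$
The $j$th factor has absolute value at most $\mu_j(L(B_j))$. This is immediate if $s_j\notin L(B_j)$, and follows from (3) otherwise. So the absolute value of the sum is at most
$$\sum_{A\overset*\Rightarrow C[B_1,\dots,B_\kappa]}\ \prod_j\mu_j(L(B_j))=\Pr\bigl(C[x_1,\dots,x_\kappa]\in L(A)\bigr)\le1,$$
where the $x_j$ are drawn independently from the $\mu_j$. The equality is (1) again.

It follows that $2^{\kappa/r}\le\sum_A|c_A|\le n!$. Thus $\kappa\le(n+1)\,n\log n\le n^3$.

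*Step 4.* Every path of $w$ has at most $n$ nodes. Otherwise the vector of some subtree would be spanned by those of its proper subtrees, and by (1), $v_G(w)$ would be spanned by vectors of shorter trees. Now (2) gives $|w|\le n^4(1+d\tau)$. ∎

**Lemma 10** Inequivalent unambiguous uniCFGs $G_1,G_2$ with $\lambda\le\tau$ and $n$ nonterminals in total have a counterexample of length at most $2n(1+d\tau)$.

**Proof:** Suppose that a shortest counterexample is $C[s,t]$ with $|s|,|t|>\tau$. Write $v_{G_1}(s)=\sum_i\alpha_iv_{G_1}(x_i)$ and $v_{G_2}(t)=\sum_j\beta_jv_{G_2}(y_j)$, with all $|x_i|,|y_j|\le\tau$. By (1), the characteristic functions of both languages vanish on
$$C\Bigl[s-\sum_i\alpha_ix_i,\ t-\sum_j\beta_jy_j\Bigr].$$
But they differ on $C[s,t]$ and agree on all other trees of this combination, which are shorter. This is a contradiction, so Lemma 6 applies. ∎

If the number of witnesses is unrestricted, Theorem 4 gives superpolynomial counterexamples for orders nearly $\log|N|$. We finish this section by showing that order $O(\log^2|N|)$ excludes them when $|N|$ is a common bound for both grammars. The halving argument below is of the kind used for tournaments [12] and for the clique versus independent set problem [13].

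**Lemma 11** Let $G$ be an unambiguous uniCFG with fewer than $2^k$ nonterminals, and let $C[s,t]\notin L(G)$. Then $s$ or $t$ has a *certificate*. This is a set of at most $k$ nonterminals generating it, such that replacing it by any tree common to them leaves the word outside $L(G)$.

**Proof:** Let $\mathcal X$ be the set of nonterminals $X$ with $S\overset*\Rightarrow C[X,B_X]$ for some $B_X$ generating $t$. Let $\mathcal Y$ be the set of $Y$ with $S\overset*\Rightarrow C[A_Y,Y]$ for some $A_Y$ generating $s$. Fix these choices.

No $X\in\mathcal X$ generates $s$, so $X\ne A_Y$. By unambiguity, for every pair $X,Y$ we have $L(X)\cap L(A_Y)=\emptyset$ or $L(Y)\cap L(B_X)=\emptyset$. Say that $Y$ *excludes* $X$ in the first case, and that $X$ excludes $Y$ in the second.

Suppose that in every nonempty subset of $\mathcal X$, a single $Y$ excludes at least half of the members. Then at most $k$ choices of $Y$ exclude all of $\mathcal X$, and their $A_Y$ form a certificate for $s$.

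Otherwise there is a nonempty $\mathcal X'\subseteq\mathcal X$ such that every $Y$ is excluded by more than half of $\mathcal X'$. By averaging, in every nonempty subset of $\mathcal Y$ a single $X$ excludes at least half of the members. This gives a certificate for $t$. ∎

**Theorem 12** Let $G_1,G_2$ be inequivalent unambiguous uniCFGs with fewer than $2^k$ nonterminals each and $n$ in total. If both have $tck_r\le\tau$ for $r=2k^2+k+2$, they have a counterexample of length at most $2n(1+d\tau)$.

**Proof:** Suppose that a shortest counterexample is $C[s_1,s_2,s_3]\in L_1\setminus L_2$, with every $|s_j|>\tau$. By Lemma 11 we may number the holes so that $s_3$ has a certificate in $G_2$.

For $j=1,2$, let $A_j$ be the nonterminal of $G_1$ at $s_j$, and let $X_j$ be the set of its words of length at most $\tau$. Replacing $s_j$ by $x\in X_j$ gives a shorter word of $L_1$, hence of $L_2$. Classify $x$ by the nonterminal of $G_2$ at $s_3$ in this word. This splits $X_j$ into fewer than $2^k$ classes. A set of nonterminals of $G_1$ *removes* a class if they have no common word in it.

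Take nonempty families $\mathcal F_1,\mathcal F_2$ of classes of $X_1,X_2$. Draw $k^2+1$ classes from each, uniformly and independently. Their nonterminals and those of the certificate number at most $r$, and all generate $s_3$. So they have a common word $y$ with $|y|\le\tau$.

The word $C[s_1,s_2,y]$ is outside $L_2$, hence outside $L_1$. Replacing one $s_j$ in it by a member of a class drawn from $\mathcal F_j$ gives a word of $L_2$, hence of $L_1$. By Lemma 11 for $G_1$, for some $j\in\{1,2\}$ a set of at most $k$ nonterminals generating $s_j$ removes all classes drawn from $\mathcal F_j$.

For each $j$ there are at most $2^{k^2}$ such sets. If each removed less than half of its family, this sure event would have probability less than $2\cdot2^{k^2}\cdot2^{-k^2-1}=1$. So for some $j$, one of them removes at least half of $\mathcal F_j$.

Start with all classes, and repeat on the classes not yet removed until some $\mathcal F_j$ is empty. That family has been halved at most $k$ times. The at most $k^2$ nonterminals used for it, together with $A_j$, generate $s_j$ but have no common word of length at most $\tau$. This contradicts $tck_r(G_1)\le\tau$, so Lemma 6 applies. ∎

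## 5. Teachability

**Definition 13** A *learner* maps finite sets of examples to representations of languages. A finite set $T$ of examples of $L$ is a *teaching set* for that learner if it outputs a representation of $L$ on every finite set $E\supseteq T$ of examples of $L$.

A class is *teachable with respect to* a parameter $\theta$ if, for some polynomial time learner, every member $G$ with $\theta(G)<\infty$ has a teaching set of size polynomial in $|G|$ and $\theta(G)$.

This is the semi-poly T/L-teachability of [1] with an additional parameter. Teachability in polynomial examples, as defined in [6], implies teachability with respect to $tck$.

**Theorem 14** Over $\Sigma_0$ with parameter vector $(2,1,1,0)$, the following hold even if learners have unlimited time.

1. Two-state uniDPDAs are not teachable with respect to $tck$. For every learner and every $h\ge1$, one of size $O(h)$ and thickness at most 5 has no teaching set of size below $2^{h+1}-1$.
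2. For every fixed $r\ge1$, unambiguous uniCFGs are not teachable with respect to $tck_{r,\,32r^22^r}$, and hence not with respect to $tck_r$.
3. For every fixed $0<\eta<1$, they are not teachable with respect to $tck_\rho$, where $\rho=1+\lfloor(1-\eta)\log|N|\rfloor$.

**Proof:** We use the standard argument of [2]. Suppose that two languages differ only in $w_h$ and have teaching sets $T_0,T_1$ which both omit $w_h$. Then $T_0\cup T_1$ is correct for both languages, and on it the learner must output each of them. So for one of the languages, every teaching set contains $w_h$.

Parts 1 and 2 now follow from Theorems 2 and 4 by letting $h$ grow. For part 3, take $h=\lceil2^{\eta r}\rceil$ in Theorem 4. Both grammars have size polynomial in $h$, and $\log|N|\le(1+\eta)r+O(\log r)$. For large $r$ this gives $\rho\le r$, so $tck_\rho\le3r+1$. ∎

To turn the bounds of Section 4 into teaching sets, we use a bounded-length form of the standard Hankel matrix method for tree series [10, 11].

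**Lemma 15** From an unambiguous uniCFG $G$ and an integer $\ell$, one can compute in time polynomial in $|G|$ and $\ell$ a set of words $T_\ell(G)$, increasing with $\ell$, with the following property. If two such grammars $G,G'$ agree on $T_\ell(G)\cup T_\ell(G')$, they agree on all words of length at most $\ell$.

**Proof:** We treat each length $l\le\ell$ separately. For $1\le i\le l$, let $H_i$ be the matrix with entries $[C[t]\in L(G)]$. Its rows are the trees $t$ of length $i$, and its columns are the one-hole contexts $C$ with $l-i$ letters. By (1), its rank is at most $|N|$. Choose rows $R_i$ and columns $K_i$ which form a nonsingular submatrix of maximum size.

Call a tree of length $i$ *basic* if it is in $R_i$ or has the form $at_1\cdots t_{n_a}$ with every $t_j\in R_{|t_j|}$. Put into $T_\ell(G)$ all $C[t]$ with $t$ basic and $C\in K_{|t|}$.

To compute this set, give each context the vector $([S\overset*\Rightarrow C[A]])_{A\in N}$. An entry of $H_i$ is the inner product of this vector with $v_G(t)$. By unambiguity, the vectors of $at_1\cdots t_{n_a}$ and of $C[at_1\cdots\Box\cdots t_{n_a}]$ are multilinear in the vectors of their parts. By induction on length, Gaussian elimination therefore finds at most $|N|$ trees and $|N|$ contexts of each length whose vectors span all those of that length. We choose $R_i$ and $K_i$ among them. Since $d$ is fixed, this takes polynomial time.

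Now suppose that $G$ and $G'$ agree on both sets. Then $H_i$ and $H'_i$ have the same rank, so $R_i,K_i$ give a maximum nonsingular submatrix of both.

We claim that the row of every tree of length $i$ is the same combination of the rows $R_i$ in $H_i$ and in $H'_i$. For a basic tree, the coefficients are determined by the entries in the columns $K_i$, where the grammars agree. For a general tree $at_1\cdots t_{n_a}$, apply induction on length to $t_1,\dots,t_{n_a}$ in turn. This writes its row as the same combination of basic rows in both matrices, which proves the claim.

For $i=l$ the only column is $\Box$, and the grammars agree on $R_l$. So they agree on all trees of length $l$. Both reject all other words of that length. ∎

**Theorem 16** For every fixed alphabet and parameter vector, the following hold.

1. The class of uniDPDAs is teachable with respect to $tck_2$.
2. The class of unambiguous uniCFGs is teachable with respect to $tck_*$.

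**Proof:** Let $\theta=tck_2$ in the first case and $\theta=\lambda$ in the second. By Theorem 9 it suffices to teach with respect to $\theta$. Let $\mathcal R_j$ be the set of members whose size and $\theta$ are at most $j$. By Theorem 7 and Lemma 10, there is an increasing polynomial $q$ such that inequivalent members of $\mathcal R_j$ have a counterexample of length at most $q(j)$.

Membership in $\mathcal R_j$ is decidable in time polynomial in $j$ and the input. The product of a grammar with itself gives the length of a shortest common word of each pair of nonterminals. This determines $tck_2$. It also decides ambiguity, which occurs exactly when two distinct rules $A\to aB_1\cdots B_{n_a}$ and $A\to aB'_1\cdots B'_{n_a}$ have $L(B_i)\cap L(B'_i)\ne\emptyset$ for all $i$. Finally, $\lambda\le j$ holds exactly when the span of the vectors of trees of length at most $j$ is closed under the multilinear maps of the letters. This can be checked on a basis, computed as in Lemma 15.

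As the model permits, examples may carry information. Encode a pair $(G,j)$, with $j$ in unary, as a word which begins with a letter of parameter 0 and has further letters. Such a word is not a tree, so it is a negative example of every target.

For a target $G$, let $s=\max(|G|,\theta(G))$. The teacher presents the following words with their memberships.

- The code of $(G,s)$.
- The words of $T_{q(s)}(G)$.
- For each $j\le s$, at most one further word. At most one language represented in $\mathcal R_j$ agrees with $L(G)$ up to length $q(j)$. If it exists and differs from $L(G)$, the teacher adds a counterexample of length at most $q(s)$.

The total size is polynomial in $s$.

Given $E$, the learner decodes all pairs $(G',j)$ which occur in it. It keeps those for which $G'\in\mathcal R_j$, $G'$ is consistent with $E$, and all words of $T_{q(j)}(G')$ occur in $E$. It outputs $G'$ from a kept pair with least $j$, or a fixed representation if there is none. This takes polynomial time.

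If $E$ contains the teacher's examples, then $(G,s)$ is kept, so the chosen pair has $j\le s$. By Lemma 15, $G'$ and $G$ agree up to length $q(j)$. If they were inequivalent, the further word for $j$ would make $G'$ inconsistent with $E$. Thus $L(G')=L(G)$. ∎

## 6. Conclusions

The negative results below hold over four letters and for learners with unlimited time. The positive results assume a fixed alphabet and parameter vector, and do not bound the teacher's time.

- Teachability in size and thickness does not extend from one-state to two-state uniDPDAs.
- For uniDPDAs, 2 is the least order of thickness which gives teachability.
- Unambiguous uniCFGs are teachable in their size and the word length of an order-$r$ witness set with at most $2^{r-1}$ words. For every $r$, this is false with $32r^22^r$ in place of $2^{r-1}$.

When the number of witnesses is unrestricted, a gap remains. For pairs of unambiguous uniCFGs with at most $n$ nonterminals, the order needed to guarantee polynomial counterexamples lies between $(1-o(1))\log n$ and $O(\log^2n)$.

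## 参考文献

1) S. A. Goldman and H. D. Mathias, "Teaching a smarter learner", Journal of Computer and System Sciences, vol.52, pp.255–267, 1996.
2) C. de la Higuera, "Characteristic sets for polynomial grammatical inference", Machine Learning, vol.27, pp.125–138, 1997.
3) M. Wakatsuki and E. Tomita, "A fast algorithm for checking the inclusion for very simple deterministic pushdown automata", IEICE Transactions on Information and Systems, vol.E76-D, pp.1224–1233, 1993.
4) R. Yoshinaka, "Identification in the limit of k,l-substitutable context-free languages", Proc. of ICGI 2008, LNAI 5278, pp.266–279, 2008.
5) R. Eyraud, J. Heinz and R. Yoshinaka, "Efficiency in the identification in the limit learning paradigm", in Topics in Grammatical Inference, Springer, 2016.
6) Y. Tajima, "Teachability on a subclass of simple deterministic languages", IPSJ SIG Technical Report, vol.2012-AL-139, no.8, 2012.
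7) Y. Tajima, "Teachability of a subclass of simple deterministic languages", IEICE Transactions on Information and Systems, vol.E96-D, 2013, doi:10.1587/transinf.E96.D.2733.
8) M. Linna, "Two decidability results for deterministic pushdown automata", Journal of Computer and System Sciences, vol.18, pp.92–107, 1979.
9) H. Seidl, "Deciding equivalence of finite tree automata", SIAM Journal on Computing, vol.19, pp.424–437, 1990.
10) A. Habrard and J. Oncina, "Learning multiplicity tree automata", Proc. of ICGI 2006, LNAI 4201, pp.268–280, 2006.
11) I. Marušić and J. Worrell, "Complexity of equivalence and learning for multiplicity tree automata", Journal of Machine Learning Research, vol.16, 2015, arXiv:1405.0514.
12) P. Erdős, "On a problem in graph theory", The Mathematical Gazette, vol.47, pp.220–223, 1963.
13) M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", Journal of Computer and System Sciences, vol.43, pp.441–466, 1991.
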